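# A Spectral Algorithm for Predicting Any Text as Well as the Best Class-Based Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Brown clustering seeks the class-based bigram model that gives a corpus its highest likelihood. The spectral algorithm of Stratos *et al.* (2014) provably finds the classes when the corpus is sampled from such a model. Real text is not, and exact optimization of class-based likelihoods is hard. In this paper we show that neither difficulty prevents an efficient algorithm from matching the best likelihood. We give a deterministic polynomial-time predictor whose total log loss on **every** text of $N$ tokens and $n$ word types exceeds that of the best $m$-class model by $O(nm\log^2(nN))$, for all $m$ at once. Earlier efficient guarantees grow like $\sqrt N$ or like $n^2$. The method is canonical correlation analysis in which each token is weighted by the inverse square root of its own predicted probability. It also yields estimation in KL divergence at the rate $\tilde O(nm/N)$, with leading constant one and no modeling assumption. The bound is minimax optimal up to logarithmic factors for one-sided class models. For the Brown model itself, no polynomial-time predictor improves the exponent of $m$, assuming the planted clique conjecture.

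## 1 INTRODUCTION

Word classes induced from unlabeled text are a standard tool in natural language processing. They were introduced for language modeling (Brown *et al.*, 1992). A bigram table over $n$ words has about $n^2$ parameters, whereas a model with a few classes has about $n$ and should therefore need far less text.

Realizing this saving efficiently has been difficult. The greedy algorithm of Brown *et al.* is a heuristic. Stratos *et al.* (2014) proposed a spectral alternative and proved it consistent under the model. They also observed that it reaches nearly the greedy algorithm's likelihood on real text, where their theorem does not apply. This raises a basic question. Can an efficient algorithm match the best class-based model on an *arbitrary* text, at a cost nearly linear in the vocabulary size and only polylogarithmic in the length of the text?

We show that it can. Our algorithm alternates two steps (Figure 1):

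1. Shrink the spectrum of a normalized co-occurrence matrix, and use it to estimate the *square root* of the next-word distribution.
2. Add the observed word $x$ to the matrix with weight $1/\sqrt{q(x)}$, where $q(x)$ is the probability just predicted for it.

On every text, its excess log loss over every $m$-class model is $O(nm\log^2(nN))$ (Theorem 5.1). There is no condition on sampling, mixing, word frequencies, singular values or small transition probabilities, and $m$ is not an input. The predictions need not themselves come from an $m$-class model, which is how the algorithm avoids a hard optimization problem.

We derive three consequences: estimation at a $1/N$ rate under arbitrary misspecification, a guarantee for explicit word classes, and a near-linear bound for any fixed number of soft classes. We also prove two lower bounds.

Section 2 reviews earlier work, and Sections 3 and 4 fix the notation and the problem. Section 5 contains the algorithm, its analysis and the consequences. Section 6 gives the lower bounds.

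## 2 BACKGROUND

### 2.1 LEARNING CLASS-BASED MODELS

Fitting classes by maximum likelihood is closely related to clustering under KL divergence. That problem is NP-hard (Ackermann *et al.*, 2011) and has no polynomial-time approximation scheme unless P = NP (Cicalese *et al.*, 2019). Chaudhuri and McGregor (2008) give a logarithmic approximation when the distributions are known exactly.

Statistical guarantees generally assume that the model is correct. Sanders *et al.* (2020) study class recovery in block Markov chains. Huang *et al.* (2018) and Jain and Orlitsky (2020) estimate low-rank bigram matrices in total variation from about linearly many samples. Zhu *et al.* (2022) obtain KL guarantees for low-rank chains whose nonzero transition probabilities are within constant factors of each other.

Three kinds of bounds are known for arbitrary sequences.

- Smoothed bigram counts (Krichevsky and Trofimov, 1981) are efficient and have regret $O(n^2\log N)$.
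- A mixture over all $m^n$ class maps has regret $O((n+m^2)\log(nN))$, but sums exponentially many terms.
- Online matrix prediction and online local learning (Hazan *et al.*, 2012; Christiano, 2014; Awasthi *et al.*, 2015) compete efficiently with all class maps. Their regret for bounded losses is of order $\sqrt{nmN}$.

To our knowledge, no efficient predictor with regret $n\cdot\mathrm{polylog}(nN)$ was known, even for two classes.

### 2.2 CCA AND ONLINE PREDICTION

Stratos *et al.* (2014) showed that canonical correlation analysis (CCA) reveals the square root of the emission matrix. Square roots of counts were also used for word embeddings by Lebret and Collobert (2014) and Stratos *et al.* (2015). We use the same geometry, but obtain it by importance weighting, which remains valid for sparse and adversarial counts.

Several other ingredients have precedents. Our regression step is that of Vovk (2001) and Azoury and Warmuth (2001). Our filter resembles the shrinkage of Efron and Morris (1972). Our potential combines the von Neumann entropy of online PCA (Warmuth and Kuzmin, 2008) with a log-determinant (Christiano, 2014), and similar hybrids appear in bandit problems (Bubeck *et al.*, 2018). Foster *et al.* (2018b) develop the general method of deriving predictors from potentials. Foster *et al.* (2018a) show the benefit of predicting from outside the model class in logistic regression. What is new here is the reweighted matrix and the one-step inequality that it satisfies (Lemma 5.3).

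## 3 NOTATION

We write $[n]=\{1,\dots,n\}$ and use $e_x$ for standard basis vectors. Logarithms are natural unless a base is shown. For a nonnegative vector or matrix, $\sqrt P$ is the entrywise square root, while $A^{1/2}$ is the matrix square root. The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. We set $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. Other scalar functions act on a symmetric matrix through its eigenvalues. Throughout, $n\ge2$.

## 4 MODEL AND PROBLEM DEFINITION

A *bigram model* is a matrix $P\in\mathbb R^{n\times n}$ whose column $x$ is a distribution $P(\cdot|x)$. We consider two families.

- A *Brown model* with $m$ classes has a map $C:[n]\to[m]$, transition probabilities $t$ and emission probabilities $o$, with $P(x'|x)=t(C(x')|C(x))\,o(x'|C(x'))$.
- A *one-sided class model* with $m$ classes is any bigram model with at most $m$ distinct columns.

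The first family is contained in the second. In both, $\sqrt P$ has rank at most $m$.

A predictor reads a text $x_0,x_1,\dots,x_N$ and announces a distribution $q_i$ before seeing $x_i$, for each $i\ge1$. Its *regret* against $P$ is
$$\mathrm{Reg}(P)=\sum_{i=1}^N\log\frac{P(x_i|x_{i-1})}{q_i(x_i)}.$$
The model $P$ may be chosen after the whole text is known.

Richer context costs nothing in the analysis, so we allow it from the start. Before round $i$ the predictor receives a vector $z_i\in\mathbb R^d$ with $0<\|z_i\|\le1$. Bigrams correspond to $d=n$ and $z_i=e_{x_{i-1}}$. A competitor is a matrix $\Theta\in\mathbb R^{n\times d}$, and it suffers the loss $\ell(\Theta z_i,x_i)$, where
$$\ell(\psi,x)=-2\log\psi_x+\|\psi\|^2-1,$$
with $\ell=\infty$ if $\psi_x\le0$. For a distribution $p$, the value $\ell(\sqrt p,x)=-\log p(x)$ is the usual log loss.

## 5 PREDICTION WITHOUT MODEL ASSUMPTIONS

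### 5.1 AN OVERVIEW OF THE APPROACH

Represent token $i$ by the vector $y_i=e_{x_i}/\sqrt{q_i(x_i)}$. Since $\log a\le a-1$, every $\psi$ satisfies
$$-\log q_i(x_i)-\ell(\psi,x_i)\le 2\psi^\top y_i-\|\psi\|^2-1.\tag{1}$$
The right side is a least-squares objective. Its sum over rounds, for a low-rank competitor, is controlled by the top eigenvalues of
$$S_i=Y_iA_i^{-1}Y_i^\top,\qquad Y_i=\sum_{j\le i}y_jz_j^\top,\qquad A_i=I+\sum_{j\le i}z_jz_j^\top .$$
It therefore suffices to choose predictions that keep the sum of the top $m$ eigenvalues of $S_N$ below $N+\tilde O(nm)$.

If every $q_i$ were the unigram distribution, then $S_N$ would be $N\hat\Omega^\top\hat\Omega$ up to smoothing, where $\hat\Omega$ is the CCA matrix of Stratos *et al.* (2014). Our algorithm replaces the unigram normalization by its own predictions. When an eigenvalue starts to grow, the algorithm raises the probability of the words responsible, which reduces their future weights.

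### 5.2 SPECTRAL PREDICTION OF THE NEXT WORD

The algorithm uses the constants
$$\beta=1+\log n,\qquad \tau=48\beta n+25\,d\log_2(1+N/d),$$
and the increasing bijection $\varphi:(0,1)\to\mathbb R$ given by $\varphi(g)=\log g+1/(1-g)$.

> **Input:** a horizon $N$, and pairs $(z_i,x_i)$ revealed in order.
> **Output:** distributions $q_1,\dots,q_N$ on $[n]$.
>
> Set $A_0=I$, $Y_0=0$ and $\mu_0=\beta\tau$. For $i=1,\dots,N$:
>
> 1. Read $z_i$. Set $A_i=A_{i-1}+z_iz_i^\top$ and
> $$h=z_i^\top A_i^{-1}z_i,\qquad b=Y_{i-1}A_i^{-1}z_i,\qquad S^\circ=Y_{i-1}A_i^{-1}Y_{i-1}^\top .$$
> 2. Set $\mu_i=\mu_{i-1}+25\beta h/(1-h)$ and $G=\varphi^{-1}\big((S^\circ-\mu_iI)/\tau\big)$.
> 3. For each word $x$, compute
> $$w(x)=(Gb)_x^2+\tfrac1n\,b^\top G(I-G)b+25\beta h\,G_{x,x}.$$
> With $W=\sum_xw(x)$, predict $q_i(x)=(1-h)\,w(x)/W+h/n$.
> 4. Read $x_i$. Set $Y_i=Y_{i-1}+e_{x_i}z_i^\top/\sqrt{q_i(x_i)}$.
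>
> **Figure 1:** CCA reweighted by its own predictions.

Here $b$ is a ridge estimate of the square root of the next-word distribution, and $G$ is a soft projection onto the leading eigenvectors of $S^\circ$. Define
$$K=\tau\big(8\beta+2\log(N+1)\big)=O\big((n+d)\log^2(nN)\big).$$

**Theorem 5.1.** *For every input sequence and every $\Theta\in\mathbb R^{n\times d}$, the algorithm in Figure 1 satisfies*
$$\sum_{i=1}^N-\log q_i(x_i)\le\sum_{i=1}^N\ell(\Theta z_i,x_i)+\|\Theta\|_F^2+\sum_a\min\{K,\,2\sigma_a\sqrt K\},$$
*where the $\sigma_a$ are the singular values of $\Theta A_N^{1/2}$. In particular, for every text and every bigram model $P$,*
$$\mathrm{Reg}(P)\le n+K\operatorname{rank}(\sqrt P).$$
*This is $O(nm\log^2(nN))$ for every Brown model and every one-sided class model with $m$ classes.*

The proof uses the following function of a symmetric matrix $S$:
$$F(S)=\max_{0\preceq G\prec I}\ \langle G,S\rangle-\tau\operatorname{tr}(G\log G-G)+\tau\log\det(I-G).$$
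The objective is concave, and its gradient vanishes at $G=\varphi^{-1}(S/\tau)$. Writing $\Gamma=I-G$, this maximizer satisfies
$$S=\tau\log G+\tau\Gamma^{-1},\qquad F(S)=\tau\big(\operatorname{tr}G+\operatorname{tr}\Gamma^{-1}-n+\log\det\Gamma\big).\tag{2}$$

Our first lemma bounds the effect of a perturbation. The perturbation may be split in any way between the two regularizers.

**Lemma 5.1.** *Let $G,\Gamma$ be as in (2). If $\Delta_1,\Delta_2$ are symmetric, $\|\Gamma^{1/2}\Delta_1\Gamma^{1/2}\|\le\tau/2$ and $\|\Delta_2\|\le\tau$, then*
$$F(S+\Delta_1+\Delta_2)\le F(S)+\langle G,\Delta_1+\Delta_2\rangle+\frac{\|\Gamma^{1/2}\Delta_1\Gamma^{1/2}\|_F^2+\|G^{1/2}\Delta_2\|_F^2}{\tau}.$$

*Proof.* Put $E=\Gamma^{1/2}\Delta_1\Gamma^{1/2}/\tau$ and
$$J=\tau\Gamma^{-1}+\Delta_1=\tau\Gamma^{-1/2}(I+E)\Gamma^{-1/2}\succ0 .$$
By (2), the objective defining $F(S+\Delta_1+\Delta_2)$ equals, at a point $G'$,
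$$\Big[\langle G',\tau\log G+\Delta_2\rangle-\tau\operatorname{tr}(G'\log G'-G')\Big]+\Big[\langle G',J\rangle+\tau\log\det(I-G')\Big].$$
We maximize the two concave brackets separately.

The first is maximized over $G'\succeq0$ at $\exp(\log G+\Delta_2/\tau)$. We apply the Golden–Thompson inequality $\operatorname{tr}e^{U+V}\le\operatorname{tr}(e^Ue^V)$, and then $e^a\le1+a+a^2$ for $|a|\le1$. The maximum is
$$\tau\operatorname{tr}\exp(\log G+\Delta_2/\tau)\le\tau\operatorname{tr}G+\langle G,\Delta_2\rangle+\operatorname{tr}(G\Delta_2^2)/\tau .$$

The second is maximized over $G'\prec I$ at $I-\tau J^{-1}$. Using $\log(1+a)\ge a-a^2$ for $|a|\le1/2$, its maximum is
$$\operatorname{tr}J-\tau n-\tau\log\det(J/\tau)\le\tau(\operatorname{tr}\Gamma^{-1}-n+\log\det\Gamma)+\operatorname{tr}\Delta_1-\tau\operatorname{tr}E+\tau\|E\|_F^2 .$$
Finally, $\operatorname{tr}\Delta_1-\tau\operatorname{tr}E=\langle G,\Delta_1\rangle$. Adding the two bounds and using (2) proves the lemma. □

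The second lemma collects the facts we need about a single round.

**Lemma 5.2.** *In round $i$, with $y=y_i$, $\Gamma=I-G$ and $M=3\beta\tau$:*

*(a) $S_{i-1}=S^\circ+bb^\top/(1-h)$ and $S_i=S^\circ+by^\top+yb^\top+hyy^\top$.*

*(b) $0<h\le1/2$ and $\mu_i\le2\beta\tau$.*

*(c) $\|y\|^2\le n/h$ and $b^\top\Gamma b\le hM$.*

*Proof.* (a) The Sherman–Morrison formula gives $A_{i-1}^{-1}=A_i^{-1}+A_i^{-1}z_iz_i^\top A_i^{-1}/(1-h)$, which yields the first identity. The second follows by expanding $Y_i=Y_{i-1}+yz_i^\top$.

(b) Let $g_i=z_i^\top A_{i-1}^{-1}z_i\in(0,1]$. Then $h=g_i/(1+g_i)$, so $h\in(0,1/2]$ and $h/(1-h)=g_i$. Also $\det A_i=(1+g_i)\det A_{i-1}$. Hence
$$\sum_ig_i\le\sum_i\log_2(1+g_i)=\log_2\det A_N\le d\log_2(1+N/d)\le\tau/25,$$
and therefore $\mu_i\le2\beta\tau$.

(c) The first bound holds because $q_i(x)\ge h/n$. For the second, Cauchy–Schwarz gives $bb^\top\preceq hS^\circ$. By (2), applied to $S^\circ-\mu_iI$,
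$$\Gamma^{1/2}S^\circ\Gamma^{1/2}=\mu_i\Gamma+\tau\Gamma\log G+\tau I\preceq(\mu_i+\tau)I\preceq MI .$$
Thus $b^\top\Gamma b=\|\Gamma^{1/2}bb^\top\Gamma^{1/2}\|\le hM$. □

The third lemma is the central one. Whichever word occurs, the potential rises by at most one.

**Lemma 5.3.** $F(S_i-\mu_iI)\le F(S_{i-1}-\mu_{i-1}I)+1$.

*Proof.* Write $F^\circ=F(S^\circ-\mu_iI)$. Use $b=Gb+\Gamma b$ to split $S_i-S^\circ=\Delta_1+\Delta_2$, where
$$\Delta_1=(Gb)y^\top+y(Gb)^\top,\qquad\Delta_2=(\Gamma b)y^\top+y(\Gamma b+hy)^\top .$$
The matrices $G$ and $\Gamma$ commute and lie between $0$ and $I$. By Lemma 5.2(c) and $n\le M$, each of $\|\Gamma^{1/2}Gb\|$, $\|\Gamma b\|$ and $\|hy\|$ is at most $\sqrt{hM}$. Moreover $\sqrt{hM}\,\|y\|\le\sqrt{nM}\le\tau/4$, since $\tau\ge48\beta n$. Both norm conditions of Lemma 5.1 follow, and so do the estimates
$$\|\Gamma^{1/2}\Delta_1\Gamma^{1/2}\|_F^2\le4\|y\|^2\,b^\top G^2\Gamma b,$$
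$$\|G^{1/2}\Delta_2\|_F^2\le2\|y\|^2\,b^\top G\Gamma^2b+8hM\,y^\top Gy .$$
We have $G^2\Gamma+G\Gamma^2=G\Gamma$ and $\tau\ge4n$. The last term in Lemma 5.1 is therefore at most
$$\tfrac1n\|y\|^2\,b^\top G\Gamma b+24\beta h\,y^\top Gy .$$
For the linear term, the inequality $2a\le1+a^2$ gives
$$\langle G,\Delta_1+\Delta_2\rangle=2y^\top Gb+h\,y^\top Gy\le1+(y^\top Gb)^2+\beta h\,y^\top Gy .$$
Substituting $y=e_{x_i}/\sqrt{q_i(x_i)}$, we obtain
$$F(S_i-\mu_iI)\le F^\circ+1+\frac{w(x_i)}{q_i(x_i)}\le F^\circ+1+\frac W{1-h}.\tag{3}$$

Summing the definition of $w$ over all words gives
$$W=b^\top G^2b+b^\top G\Gamma b+25\beta h\operatorname{tr}G=b^\top Gb+25\beta h\operatorname{tr}G .$$
Now use $G$ as a candidate in the maximum defining the previous potential. By Lemma 5.2(a),
$$F(S_{i-1}-\mu_{i-1}I)\ge F^\circ+\frac{b^\top Gb}{1-h}+(\mu_i-\mu_{i-1})\operatorname{tr}G=F^\circ+\frac W{1-h}.$$
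Comparing this with (3) completes the proof. □

We can now prove the theorem.

*Proof of Theorem 5.1.* Dropping the nonpositive log-determinant term shows that $F(-\mu_0I)\le\tau ne^{-\beta}\le\tau$. Lemma 5.3 then gives $F(S_N-\mu_NI)\le N+\tau$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $S_N$. Fix $r\ge1$, and let $\Pi$ project onto the top $r$ eigenvectors. The candidate $G=\frac N{N+1}\Pi$ has $\operatorname{tr}(G\log G-G)\le0$, so
$$\frac N{N+1}\sum_{a\le r}\lambda_a-r\mu_N-r\tau\log(N+1)\le N+\tau .$$
Since $\mu_N\le2\beta\tau$, this gives
$$\sum_{a\le r}\lambda_a\le N+1+2\tau+2r\tau\big(2\beta+\log(N+1)\big)\le N+rK .$$
As $r$ is arbitrary,
$$\sum_a(\lambda_a-K)_+\le N.\tag{4}$$

Next, sum (1) with $\psi=\Theta z_i$. The excess loss over $\Theta$ is at most
$$2\langle\Theta A_N^{1/2},Y_NA_N^{-1/2}\rangle-\|\Theta A_N^{1/2}\|_F^2+\|\Theta\|_F^2-N .$$
By von Neumann's trace inequality, the first two terms total at most $\sum_a(2\sigma_a\sqrt{\lambda_a}-\sigma_a^2)$. Each summand has two upper bounds:
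$$2\sigma\sqrt\lambda-\sigma^2\le\lambda\le K+(\lambda-K)_+,$$
$$2\sigma\sqrt\lambda-\sigma^2\le2\sigma\sqrt K+(\sqrt\lambda-\sqrt K)_+^2\le2\sigma\sqrt K+(\lambda-K)_+ .$$
Together with (4), these prove the first claim. For the second, take $\Theta=\sqrt P$, which has $\|\Theta\|_F^2=n$. □

The theorem can be stated directly in terms of the objective of Brown *et al.* Let $\mathrm{MI}(C)$ be the empirical mutual information between adjacent classes, and let $\hat H$ be the empirical entropy of $x_1,\dots,x_N$. The best Brown model with class map $C$ has average loss $\hat H-\mathrm{MI}(C)$. Hence, for every text and every $m$,
$$\frac1N\sum_i-\log q_i(x_i)\le\hat H-\max_{C:[n]\to[m]}\mathrm{MI}(C)+\frac{n+mK}N .$$

Each round requires one eigendecomposition and $O((n+d)^3)$ other operations. Exact arithmetic is unnecessary. The analysis is unchanged if step 4 uses any values $\tilde q_i\ge q_i$. If also $\tilde q_i\le(1+1/N)q_i$, then announcing $\tilde q_i$ after normalization adds at most $1$ to the total loss. For indicator contexts, the entries of $Y_i$ and the numbers $1/h$ and $1/W$ are polynomially bounded, so this accuracy is attainable in polynomial time. If $N$ is unknown, restarting with horizons $n,n^2,n^4,\dots$ preserves the bound $O(nm\log^2(nN))$.

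### 5.3 ESTIMATION FROM SAMPLES

Averaging the predictions turns a regret bound into an estimator, by a standard argument (see Yang and Barron, 1999). Let $B$ be any distribution on $[d]\times[n]$, with first marginal $u$ and conditionals $B_x$. Run Figure 1 on $N$ independent pairs from $B$, encoding the first coordinate as an indicator vector. Let $q_i(\cdot|x)$ be the prediction that round $i$ would make for context $e_x$, and set $Q_x=\frac1N\sum_iq_i(\cdot|x)$.

**Theorem 5.2.** *For every $B$ and every matrix $P\in\mathbb R^{n\times d}$ whose columns $P_x$ are distributions,*
$$\mathbf E\sum_xu_x\,\mathrm{KL}(B_x\|Q_x)\le\sum_xu_x\,\mathrm{KL}(B_x\|P_x)+\frac{d+K\operatorname{rank}(\sqrt P)}N .$$

*Proof.* We may assume that the right side is finite. Pair $i$ is independent of the table $q_i(\cdot|\cdot)$. The expected regret in round $i$ is therefore
$$\mathbf E\sum_xu_x\big[\mathrm{KL}(B_x\|q_i(\cdot|x))-\mathrm{KL}(B_x\|P_x)\big].$$
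Sum over $i$, apply Theorem 5.1, and use the convexity of KL in its second argument. □

Thus $\tilde O(nm/\varepsilon)$ bigrams suffice to come within $\varepsilon$ of the cross-entropy of the best $m$-class model, however poorly that model fits.

### 5.4 CLUSTERING

Some applications need explicit classes. For a random bigram $(X,X')\sim B$, define the information lost by a class map as
$$\mathrm{Loss}(C)=I(X;X')-I(C(X);C(X')).$$
As in Stratos *et al.* (2014), we can cluster word vectors in Euclidean space. Our vectors are the square roots $\sqrt{Q_x}$, estimated from both left and right neighbors.

**Theorem 5.3.** *Let $B$ be any bigram distribution whose two marginals are equal. From $N$ independent bigrams, one can compute in polynomial time a map $\hat C:[n]\to[m]$ with*
$$\mathbf E\,\mathrm{Loss}(\hat C)\le O(\log(nN))\cdot\Big(\min_{C:[n]\to[m]}\mathrm{Loss}(C)+\frac{nm\log^2(nN)}N\Big).$$

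The proof is in Appendix B. Its clustering step follows Chaudhuri and McGregor (2008). The new feature is that $\tilde O(nm/\varepsilon)$ samples replace exact knowledge of $B$.

## 6 LOWER BOUNDS

Both results in this section allow randomized predictors, whose regret on a text is measured in expectation.

### 6.1 COMPARISON TO ARBITRARY PREDICTORS

**Theorem 6.1.** *Let $2\le m\le n/2$ and $N\ge4nm$. On some text, every predictor has regret $\Omega(nm\log(N/(nm)))$ against a one-sided class model with $m$ classes. The text may depend on the predictor.*

*Proof.* Choose $m-1$ marker words and $\lfloor n/4\rfloor$ disjoint pairs of other words. Start the text at a non-marker. Consider models in which a non-marker is followed by a uniform marker. A marker is followed by a member of a uniformly chosen pair, selected by a coin whose bias depends on the marker and the pair. These models have at most $m$ distinct columns and $D=(m-1)\lfloor n/4\rfloor$ free coins.

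The worst-case regret is at least $\log\sum_{\text{texts}}\max_PP(\text{text})$ (Shtarkov, 1987). By Jensen's inequality, randomization does not reduce it. The sum equals $\mathbf E\prod_{j=1}^D f(L_j)$, where $L_j\sim\mathrm{Bin}(\lfloor N/2\rfloor,1/D)$ counts the uses of coin $j$, and
$$f(L)=\sum_{k=0}^L\binom Lk(k/L)^k(1-k/L)^{L-k}\ge\max\{1,\sqrt{L/2}\}.$$
Here $f(0)=1$, and for $L\ge1$ each summand is at least $1/\sqrt{2L}$ by Stirling's bounds. A binomial variable is at least the floor of its mean with probability at least $1/2$. Jensen's inequality now gives regret at least $\frac D4\log\big(\frac12\lfloor N/(2D)\rfloor\big)$. □

### 6.2 COMPARISON TO EFFICIENT PREDICTORS

Against Brown models, unlimited computation achieves regret $\tilde O(n+m^2)$. We show that the larger product $nm$ reflects a computational barrier.

**Assumption 6.1** (Planted clique). *Fix any $\zeta\in(0,1/2)$. Under the null law, $Z\in\{0,1\}^{s\times s}$ is uniform. Under the planted law, each row and each column is also selected independently with probability $\rho=s^{-1/2-\zeta}$, and the selected rectangle is filled with ones. No randomized polynomial-time test has both error probabilities at most $1/3$ for all large $s$.*

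This follows from the planted clique conjecture with independently selected vertices, by taking an off-diagonal block of the adjacency matrix.

**Theorem 6.2.** *Under Assumption 6.1, there is no $\delta>0$ for which a polynomial-time predictor has regret at most $nm^{1-\delta}\,\mathrm{polylog}(nN)$ against $m$-class Brown models for all $n,m,N$ and all texts. This holds even if the predictor is given $m$.*

The proof is in Appendix C. Its hard instances have $m$ slightly above $\sqrt n$.

## 7 CONCLUSION

We have given a polynomial-time spectral algorithm that predicts every text as well as its best $m$-class model, up to a total of $O(nm\log^2(nN))$ nats. The main idea is to normalize CCA by the algorithm's own predictions, which turns a comparison of likelihoods into a bound on eigenvalues.

The result is theoretical. The constants are large, an eigendecomposition per token is expensive, and we report no experiments. It remains open whether the running time can be made nearly linear and whether the second logarithm can be removed. It is also open whether the bound for soft classes in Appendix A can be made polynomial in $m$.

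## A INCORPORATING SOFT CLASSES

An *aggregate Markov model* (Saul and Pereira, 1997) lets a word belong to several classes. It has $P(x'|x)=\sum_{c=1}^mU_{x,c}V_{c,x'}$, where the rows of $U$ and $V$ are distributions. The matrix $\sqrt P$ may then have full rank, but it has an accurate low-rank approximation.

**Theorem A.1.** *On every text, the regret of Figure 1 against every aggregate Markov model with $m$ classes is at most*
$$4n+4+K\big(2+\log_2(m(N+1))\big)^{2m}.$$
*For fixed $m$, this is $n\cdot\mathrm{polylog}(nN)$.*

*Proof.* Mix each row of $U$ with the uniform distribution, giving the latter weight $1/(N+1)$. This adds at most $1$ to the total loss. We keep the names $U$ and $P$ for the result.

Round each entry of $U$ up to a power of two, and group the words by their rounded rows $\bar u$. There are at most $(1+\log_2(m(N+1)))^m$ groups. Within a group, put $\bar p_{x'}=\sum_c\bar u_cV_{c,x'}$. Whenever $\bar p_{x'}>0$,
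$$P(x'|x)=\bar p_{x'}(1-\xi_{x,x'}),\qquad\xi_{x,x'}=\sum_c\Big(1-\frac{U_{x,c}}{\bar u_c}\Big)\frac{\bar u_cV_{c,x'}}{\bar p_{x'}}\in[0,\tfrac12].$$

We have $\sqrt{1-\xi}=1-\sum_{j\ge1}a_j\xi^j$ with $a_j>0$ and $\sum_ja_j=1$. Let $T_k$ be the truncation of this series at degree $k=\lceil\log_2N\rceil$. Set $\Theta_{x',x}=\sqrt{\bar p_{x'}}\,T_k(\xi_{x,x'})$, or $0$ if $\bar p_{x'}=0$. Then, entrywise,
$$\sqrt P\le\Theta\le(1+1/N)\sqrt P .$$
So the total loss of $\Theta$ exceeds that of $P$ by at most $3$, and $\|\Theta\|_F^2\le4n$.

Within a group, column $x$ of $\Theta$ is a vector-valued polynomial of degree at most $k$ in the $m$ numbers $U_{x,c}$. These columns therefore span at most $(k+1)^m$ dimensions. Theorem 5.1 completes the proof. □

## B PROOF OF THEOREM 5.3

Write $\mathsf H(p,p')=\|\sqrt p-\sqrt{p'}\|$, viewing distributions as vectors. We use three facts.

1. $\mathsf H^2\le\mathrm{KL}$.
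2. If $p\le\rho p'$, then $\mathrm{KL}(p\|p')\le O(1+\log\rho)\,\mathsf H^2(p,p')$. Indeed, $(a\log a-a+1)/(\sqrt a-1)^2$ is bounded on $[0,4]$ and is at most $4\log a$ for $a\ge4$.
3. If joint laws $R,R'$ have conditionals $R_x,R'_x$, and $\pi$ is the first marginal of either one, then $\sum_x\pi_x\mathsf H^2(R_x,R'_x)\le4\mathsf H^2(R,R')$. This holds because $\alpha\|v-v'\|\le2\|\alpha v-\alpha'v'\|$ for unit vectors $v,v'$ and $\alpha,\alpha'\ge0$.

**Reduction to one side.** Map each bigram $(X,X')$ to $(X,(X',\text{right}))$ or to $(X',(X,\text{left}))$, with equal probability. Call the resulting law $R$. It has $n$ contexts, $2n$ outcomes and first marginal $u$. Define
$$L(C)=\min_{p_1,\dots,p_m}\sum_xu_x\mathrm{KL}(R_x\|p_{C(x)}).$$
Because the marginals of $B$ agree,
$$L(C)=\tfrac12\big[I(X;X'|C(X))+I(X;X'|C(X'))\big].$$
The chain rule gives $\mathrm{Loss}(C)=I(X;X'|C(X))+I(C(X);X'|C(X'))$, and the same identity with the roles exchanged. Hence $L(C)\le\mathrm{Loss}(C)\le2L(C)$.

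**Estimation.** Let $\mathrm{OPT}=\min_C\mathrm{Loss}(C)$. There is a joint law $R^*$, with marginal $u$ and at most $m$ distinct conditionals, such that $\mathrm{KL}(R\|R^*)\le\mathrm{OPT}$. Estimate the conditionals of $R$ by Theorem 5.2. Estimate $u$ by add-one smoothing, which gives $\mathbf E\,\mathrm{KL}(u\|\hat u)\le n/N$. The resulting joint law $Q$ satisfies
$$\mathbf E\,\mathrm{KL}(R\|Q)\le\mathrm{OPT}+O(nm\log^2(nN)/N).\tag{5}$$

**Clustering.** Apply a polynomial-time constant-factor approximation for Euclidean $m$-means (Ahmadian *et al.*, 2020) to the points $\sqrt{Q_x}$ with weights $\hat u_x$. At the cost of a factor of two, the centers may be taken among the points, so they have the form $\sqrt{p_c}$ for distributions $p_c$. Let $\hat C$ be the resulting assignment. Let $R'$ have marginal $\hat u$ and conditionals $p_{\hat C(x)}$.

By fact 3, the optimal $m$-means cost is at most $4\mathsf H^2(Q,R^*)$. Thus $\mathsf H^2(Q,R')=O(\mathsf H^2(Q,R^*))$. The triangle inequality and facts 1 and 3 give
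$$\sum_xu_x\mathsf H^2(R_x,p_{\hat C(x)})\le4\mathsf H^2(R,R')=O\big(\mathrm{OPT}+\mathrm{KL}(R\|Q)\big).$$
Mix each $p_c$ with the uniform distribution, giving the latter weight $1/N$. This moves it by at most $2/N$ in $\mathsf H^2$. Fact 2 with $\rho=2nN$ now yields
$$L(\hat C)\le O(\log(nN))\big(\mathrm{OPT}+\mathrm{KL}(R\|Q)+1/N\big).$$
Taking expectations and using (5) proves the theorem. □

## C PROOF OF THEOREM 6.2

We hide the input rectangle among others that we plant ourselves, an idea used by Kothari *et al.* (2023). The conversion of bits to Poisson counts is in the spirit of Brennan *et al.* (2018).

Suppose that such a predictor exists, where we may take $\delta\le1$. Set
$$\zeta=\delta/5,\qquad\theta=10^{-4},\qquad\kappa=\rho s,\qquad g=\lfloor\theta/\rho\rfloor,\qquad N_0=\lfloor s^2/2\rfloor .$$

**The test.** Given $Z$, do the following.

1. In a copy of $Z$, fill $g-1$ further independent rectangles with ones, each drawn as in Assumption 6.1.
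2. Replace every one by the count $0$. Replace every zero by an independent $\mathrm{Poisson}(\log2)$ count conditioned to be positive.
3. List the cells with these multiplicities in random order, and keep the first $N_0$. Reject if there are too few.
4. Use one word for each row and one for each column. Starting from a fixed column word, write each cell as its row word followed by its column word. Run the predictor on this text with $n=2s$, $N=2N_0$ and $m=2g+2$.
5. With the predictor's random bits fixed, compute the law it assigns to each two-word block given the preceding text. Let $Q$ be the average of these $N_0$ laws. Let $\hat E$ be the set of cells with $Q<1/(4s^2)$.
6. Accept if some row of $\hat E$, viewed as a set $V$ of columns, has $|V|\ge\kappa/4$, and at least $\kappa/2$ rows of $Z$ have ones on at least $90\%$ of $V$.

The test runs in polynomial time.

**The null law.** Acceptance requires an $a\times a'$ submatrix of density at least $0.9$ with $a,a'\ge\kappa/4$. By Hoeffding's inequality, this has probability at most $\sum_{a,a'}s^{a+a'}e^{-0.32aa'}=o(1)$.

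**The planted law.** Let $U_c\times V_c$, for $c\in[g]$, be the rectangles, with $c=1$ the hidden one. Let $E$ be their union. Since $\mathbf E|E|\le g\kappa^2=o(s^2)$, the event $\mathcal G=\{|E|\le s^2/10\}$ has probability $1-o(1)$.

A $\mathrm{Poisson}(\log2)$ variable is zero with probability exactly $1/2$. Given the rectangles, the counts are therefore zero on $E$ and independent $\mathrm{Poisson}(\log 2)$ elsewhere. Since $0.9\log2>1/2$, step 3 rejects with probability $o(1)$. Up to an error $o(1)$, we may thus analyze the experiment in which, on $\mathcal G$, the $N_0$ cells are independent and uniform outside $E$. The text then depends on the rectangles only through $E$, so the rectangles are exchangeable jointly with $\hat E$.

Let $U'_c$ consist of the rows in $U_c$ and in no other $U_{c'}$. Define $V'_c$ likewise, and put $E'=\bigcup_cU'_c\times V'_c$. A union bound gives
$$\mathbf E|E\setminus E'|\le2\theta g\kappa^2 .$$
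Independent uniform cells outside $E'$, written as in step 4, form a Brown model with uniform emissions and at most $m$ classes. The classes are the sets $U'_c$, the sets $V'_c$, the remaining rows and the remaining columns. The promised regret against this model is
$$\mathcal R=s^{1+(1/2+\zeta)(1-\delta)+o(1)}=o(g\kappa^2),$$
because $g\kappa^2=\Theta(s^{3/2-\zeta})$.

Let $p$ be uniform outside $E$. Given rectangles in $\mathcal G$, the averaging argument of Theorem 5.2 yields
$$\mathbf E\,\mathrm{KL}(p\|Q)\le\log\frac{s^2-|E'|}{s^2-|E|}+\frac{\mathcal R}{N_0}\le\frac{2|E\setminus E'|}{s^2}+\frac{\mathcal R}{N_0}.$$
Each cell of $\hat E\triangle E$ contributes at least $1/(4s^2)$ to $\mathsf H^2(p,Q)\le\mathrm{KL}(p\|Q)$. Hence, for large $s$,
$$\mathbf E\big[|\hat E\triangle E'|\,\mathbf 1_{\mathcal G}\big]\le9\,\mathbf E|E\setminus E'|+O(\mathcal R)\le19\theta g\kappa^2 .$$

The sets $U'_c$ are disjoint. By exchangeability and Markov's inequality, with probability at least $0.9-o(1)$ the rows of $U'_1$ contain at most $190\theta\kappa^2$ cells of $\hat E\triangle E'$.

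Also, $|U_1|,|V_1|\ge0.9\kappa$ with probability $1-o(1)$, while $U_1\setminus U'_1$ and $V_1\setminus V'_1$ each have expected size at most $\theta\kappa$. So $|U'_1|,|V'_1|\ge\kappa/2$ except with probability $5\theta+o(1)$.

When these events hold, some row $V$ of $\hat E$ has $|V\triangle V'_1|\le380\theta\kappa=0.038\kappa$. Then $|V|\ge0.46\kappa$, and more than $90\%$ of $V$ lies in $V_1$. Every row of $U_1$ is filled with ones on $V_1$, so the test accepts. This happens with probability at least $0.89$ for large $s$, contradicting Assumption 6.1. □
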